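# The cost of ignoring the linearity condition in dimension reduction with little noise

Claude

*Autonomous unpublished manuscript*

## Summary

Ma & Zhu (2013) found that inverse regression estimators gain efficiency when the linearity condition is ignored. We determine how far the advice to ignore it can be carried as the noise decreases. We consider a regression with $d$ indices, a nondegenerate link of Hölder smoothness $s>1$, and additive normal noise of standard deviation $\sigma\in[0,1]$. The covariates are standardized and of fixed dimension; their density is bounded and light-tailed but need not be smooth or positive. Without linearity, the minimax error for the central subspace is, up to a factor $n^{o(1)}$,
$$\sigma n^{-1/2}+\sigma^{2/(d+2)}n^{-(s+1)/(d+2)}+n^{-(s+1)/d}.$$
With linearity it is at most of order $(\sigma+n^{-s/d})n^{-1/2}$. Ignoring the condition can be costly even when it is true. For $s>d/4$ and $\sigma\ge n^{1/4-s/d}$, there are confidence sets that are valid without linearity and have diameter of order $\sigma n^{-1/2}$ whenever it holds. If $\sigma$ falls below this threshold by a power of $n$, every set valid without linearity is wider by a power of $n$ at some distribution satisfying both linearity and constant variance.

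*Some key words*: Central subspace; Constant variance condition; Honest confidence set; Linearity condition; Minimax lower bound; Small noise.

## 1. Introduction

Inverse regression methods (Li, 1991, 1992) estimate the column space of a $p\times d$ matrix $\beta$ under the linearity condition, which says that $E(X\mid\beta^{\rm T}X)$ is linear. Second-order methods add the constant variance condition, that ${\rm cov}(X\mid\beta^{\rm T}X)$ is nonrandom. Ma & Zhu (2012) removed both conditions by estimating the conditional moments. Ma & Zhu (2013) then showed that doing so lowers the asymptotic variance, and recommended giving up the conditions whether or not they hold.

Their gain is largest when the noise is small. Consider
$$Y=m(\beta^{\rm T}X)+\sigma\varepsilon,\tag{1}$$
with $\varepsilon$ standard normal and independent of $X$. Estimating the conditional moments replaces a factor $g(Y)$ in the influence function by $g(Y)-E\{g(Y)\mid\beta^{\rm T}X\}$. For Lipschitz $g$ this is of order $\sigma$. Their formulae therefore suggest that ignoring linearity reduces the error from $n^{-1/2}$ to $\sigma n^{-1/2}$, a gain without limit as $\sigma\to0$. How much of it can any procedure deliver?

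When no smoothness is assumed of the covariate density, the answer depends on the status of the linearity condition. Suppose that $m$ has smoothness $s>1$ and that $\sigma\le1$ is a power of $n$. Under the regularity conditions in the Appendix, the order $\sigma n^{-1/2}$ is uniformly attainable in the following ranges.

| Linearity condition | Task | Range of $\sigma$ |
|---|---|---|
| True and assumed | Estimation or confidence sets | whenever $\sigma\ge n^{-s/d}$ |
| True but not assumed | Confidence sets, for $s>d/4$ | if and only if $\sigma\ge n^{1/4-s/d}$ |
| Possibly false | Estimation | if and only if $\sigma\ge n^{1/2-s/d}$ |

For example, let $d=4$, $s=2$ and $\sigma=n^{-1/2}$, and disregard factors $n^{o(1)}$. A statistician who correctly assumes linearity can report a confidence set of diameter of order $n^{-1}$. One who declines to assume it must report a diameter of at least $n^{-5/6}$ at some distributions where it is true. If it may be false, the minimax error is $n^{-2/3}$.

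Earlier work on the paradox concerns constants at the root-$n$ rate. In particular, Ma et al. (2020) explained it geometrically and used the two conditions to improve the efficient estimator. Root-$n$ bounds under linearity are given by Klock et al. (2021) and Lin et al. (2021). Without linearity, for fixed noise, $s=2$ and regular designs, Dalalyan et al. (2008) obtained the upper bound $n^{-1/2}+n^{-2/d}$ up to logarithms. These results do not give the limits imposed by an unknown covariate distribution as the noise vanishes.

Our methods are closest to work on variance estimation under rough designs. The contrasts in our estimator follow the two-scale idea of Dobriban et al. (2026), and we refine the indices iteratively, as in Hristache et al. (2001). Lower bounds that perturb the design and the regression together appear in Robins et al. (2009), and Aronow & Lopatto (2026) match moments to an arbitrary fixed order. Our construction must meet two further requirements. It must work without noise, so it has to reproduce the responses exactly, and it must stay statistically close to distributions that satisfy linearity exactly. The factor $n^{1/4}$ has the same origin as in honest nonparametric confidence sets (Li, 1989; Robins & van der Vaart, 2006).

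## 2. Some preliminaries

We observe $n$ independent copies of $(X,Y)$ from (1). The dimensions $1\le d<p$ and the smoothness $s>1$ are fixed, while $\sigma\in[0,1]$ is known and may depend on $n$. As in Ma & Zhu (2013), $E(X)=0$ and ${\rm cov}(X)=I_p$. Take $\beta^{\rm T}\beta=I_d$, $P=\beta\beta^{\rm T}$ and $Q=I_p-P$. The linearity and constant variance conditions become
$$E(QX\mid\beta^{\rm T}X)=0,\qquad {\rm cov}(X\mid\beta^{\rm T}X)=Q.$$
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

Let $\mathcal P_\sigma$ consist of the models (1) satisfying Conditions A1–A3 in the Appendix. For a constant $L$, these bound the density of $X$ by $Le^{-|x|}$, the Hölder norm of $m$ by $L$, and $E(\nabla m\nabla m^{\rm T})$ from below by $L^{-1}I_d$. Throughout, $L$ is fixed and exceeds a constant $L_0(p,d,s)$. Let $\mathcal L_\sigma\subset\mathcal P_\sigma$ be the subclass in which linearity holds at the true $\beta$.

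For a class $\mathcal C$, define the minimax error
$$\mathcal R_n(\mathcal C)=\inf\Big\{t:\ \sup_{\mathcal C}{\rm pr}(\|\hat P-P\|>t)\le0.05\ \text{ for some estimator }\hat P\Big\}.$$
A confidence set is *honest* if it covers $P$ with probability at least $0.95$ throughout $\mathcal P_\sigma$. An honest set may examine whether linearity is plausible, but may not presuppose it. Procedures may be randomized. Finally, put
$$\tau=n^{-s/d},\qquad \rho_n(t)=\sigma n^{-1/2}+t^{d/(d+2)}(\sigma n^{-1/2})^{2/(d+2)}+tn^{-1/d}.\tag{2}$$

## 3. Theoretical limits of the paradoxical phenomenon

In the theorems, $c$ and $C$ are positive constants depending only on $(p,d,s,L)$. Each statement holds for all sufficiently large $n$, uniformly in $\sigma\in[0,1]$. We first determine what can be achieved without linearity.

**Theorem 1.** *For every fixed $\eta>0$,*
$$n^{-\eta}\rho_n(\tau)\le\mathcal R_n(\mathcal P_\sigma)\le C\rho_n(\tau).$$

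The rate $\rho_n(\tau)$ is the one displayed in the Summary. Its first term dominates for $\sigma\ge n^{1/2-s/d}$, its last for $\sigma\le n^{-(s+1)/d}$, and its middle term in between.

The estimator uses contrasts of responses whose estimated indices lie in a cube of side $h=n^{-1/d}$, two of them within a distance of order $rh$. There are about $nr^d$ such contrasts. Each removes the link up to an error of order $\tau r$, so the estimation error is of order $\tau r+\sigma(nr^d)^{-1/2}$. Under linearity the errors left by the link average out, and we may take $r=1$.

**Theorem 2.** *Under the linearity condition,*
$$c\sigma n^{-1/2}\le\mathcal R_n(\mathcal L_\sigma)\le C(\sigma+\tau)n^{-1/2}.$$

*Remark 1.* One estimator attains both upper bounds, with probability at least $0.9$ and a larger constant. Use the estimator of Theorem 2 if it lies within $2C\rho_n(\tau)$ of that of Theorem 1, and use the latter otherwise. Thus the rate in Theorem 2 is available without knowing that linearity holds. The cost of not knowing it appears when the accuracy has to be reported.

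**Theorem 3.** (i) *If $s>d/4$, there is an honest confidence set $S_n$ with*
$$\inf_{\mathcal L_\sigma}{\rm pr}\{{\rm diam}(S_n)\le C(\sigma n^{-1/2}+\tau n^{-1/4})\}\ge0.95.$$
(ii) *Let $s>1$ and fix $\eta>0$. For every honest confidence set $S_n$, there is a member of $\mathcal L_\sigma$ under which $QX$ is independent of $\beta^{\rm T}X$ and*
$${\rm pr}\{{\rm diam}(S_n)\ge n^{-\eta}\rho_n(\tau n^{-1/4})\}\ge0.8.$$
*In particular, this member satisfies both linearity and constant variance.*

By (2), the ratio $\rho_n(t)/(\sigma n^{-1/2})$ is at least $(tn^{1/2}/\sigma)^{d/(d+2)}$, and it is at most 3 when $t\le\sigma n^{-1/2}$. This gives the thresholds announced in § 1.

**Corollary 1.** *Let $\sigma=n^{-\gamma}$ for a fixed $\gamma\ge0$.*

(i) *If $\gamma\le s/d$, then $\mathcal R_n(\mathcal L_\sigma)$ is of order $\sigma n^{-1/2}$.*

(ii) *For $s>d/4$, honest sets whose diameter is $O(\sigma n^{-1/2})$ with probability at least $0.95$ throughout $\mathcal L_\sigma$ exist if and only if $\gamma\le s/d-1/4$.*

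(iii) *We have $\mathcal R_n(\mathcal P_\sigma)=O(\sigma n^{-1/2})$ if and only if $\gamma\le s/d-1/2$.*

*Beyond the thresholds in* (ii) *and* (iii), *the loss is at least a positive power of $n$.*

At $\sigma=\tau$, dropping linearity multiplies the minimax error by $n^{d/(2d+4)+o(1)}$. Merely declining to assume it multiplies the worst-case diameter over $\mathcal L_\sigma$ by at least $n^{d/(4d+8)-o(1)}$. These losses occur for every $d\ge1$ and every $s>1$. With no noise at all, the theorems give a polynomial loss in estimation for $d\ge3$, and in confidence sets for $d\ge5$.

## 4. Discussion

Our results do not contradict those of Ma & Zhu (2013), who fix the distribution and require a smooth positive density for $\beta^{\rm T}X$ and smooth conditional moments. They show that this recommendation cannot be extended to rough covariate distributions and all noise levels, whatever the finite smoothness of the link. Our least favourable densities oscillate and vanish on parts of the space. Theorem 2 permits the same roughness, so the differences between the rates are due to the linearity condition.

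Some questions remain. The lower bounds in Theorems 1 and 3 lose a factor $n^{\eta}$. Theorem 3 locates the threshold but does not determine the exact exponent below it, and we do not claim that Theorem 2 is sharp for $\sigma<\tau$. Our procedures use $s$, $L$ and $\sigma$, and their initial step is a search over a net. They establish what is attainable and are not proposed as practical algorithms.

## Appendix

### *Constructing the estimators*

Write $F(x)=m(\beta^{\rm T}x)$, $\underline s=\lceil s\rceil-1$ and $\alpha=\min(s-1,1)$. Fix a smooth nonincreasing function $\psi$ on $[0,\infty)$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$.

Half of the sample supplies the initial estimators $(\hat F,\hat P_0)$ of Lemma A1. From the rest take $2T$ blocks, whose sizes are independent Poisson variables of mean $n/(8T)$, where $T$ is a constant. The sample is exhausted with exponentially small probability, and we disregard this event. Block $t$ updates $P'=\hat P_{t-1}$ to $\hat P_t$ as follows.

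Write $P'=\beta'\beta'^{\rm T}$, $Q'=I_p-P'$ and $h=n^{-1/d}$. Consider the cubes $I=u_I+h[0,1)^d$, $u_I\in h\mathbb Z^d$, that meet $\{|u|\le R\}$. An observation with $\beta'^{\rm T}X\in I$ has local coordinates $z=(\beta'^{\rm T}X-u_I)/h$ and $v=Q'X$.

Let $N$ be the dimension of the space of polynomials of degree at most $\underline s$ on $\mathbb R^d$. A cube receives weight $\omega_I=0$ unless it contains exactly $N+1$ observations. In that case label them $0,\ldots,N$ in sampling order, let $V$ be the determinant of the monomials evaluated at $z_1,\ldots,z_N$, and set
$$\omega_I=\psi(|z_0-z_1|/r)\,\{1-\psi(|V|/\kappa)\}\prod_{j=0}^N\chi(z_j).$$
Here $\chi$ is smooth, takes values in $[0,1]$, has compact support in $(0,1)^d$, and equals 1 on $[\kappa,1-\kappa]^d$. The constants $R$ and $\kappa$ are chosen in Lemma A2. The tuning parameter satisfies $(A/n)^{1/d}\le r\le1$ for a large constant $A$.

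Let $\ell_1,\ldots,\ell_N$ be the Lagrange polynomials for $z_1,\ldots,z_N$. Put $\lambda_0=1$ and $\lambda_j=-\ell_j(z_0)$. These coefficients annihilate polynomials of degree at most $\underline s$, and their derivatives of each order are bounded where $|V|\ge\kappa$. Define
$$Y_I=\sum_j\lambda_jY_j,\qquad g_I=P'\nabla\hat F(\beta'u_I),\qquad Z_I=\sum_j\lambda_jv_jg_I^{\rm T}.$$
Let $\hat D$ minimize $\sum_I\omega_I(Y_I-\langle Z_I,D\rangle)^2$ over $\mathcal D=\{D:D=Q'DP'\}$. Then $\hat P_t$ is the orthogonal projection onto the range of $P'+\hat D$.

### *List of regularity conditions*

*Condition A1.* The vector $X$ has mean zero, covariance $I_p$ and a density $f(x)\le Le^{-|x|}$.

*Condition A2.* The derivatives of $m$ of orders $0,\ldots,\underline s$ are bounded by $L$ in operator norm. The derivative of order $\underline s$ is Hölder continuous with exponent $s-\underline s$ and constant $L$.

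*Condition A3.* The eigenvalues of $E\{\nabla m(\beta^{\rm T}X)\nabla m(\beta^{\rm T}X)^{\rm T}\}$ are at least $L^{-1}$.

### *Technical details*

Unnumbered constants may change from line to line. An event holds *with high probability* if its probability exceeds any prescribed number below one, uniformly over the class and over $\sigma$, once $A$, the constants $C$ and $n$ are large enough.

**Lemma A1.** *There are $c_1=c_1(p,d,s)>0$ and an estimator $\hat F(x)=\hat m(\hat\beta^{\rm T}x)$, with $\hat m$ satisfying Condition A2 and $\hat P_0=\hat\beta\hat\beta^{\rm T}$, such that with high probability*
$$\|\hat P_0-P\|+\Big(\int|\nabla\hat F-\nabla F|^2f\Big)^{1/2}\le n^{-c_1}.\tag{A1}$$

*Proof.* The regression functions allowed by Condition A2 are uniformly bounded and Lipschitz. For $t=n^{-1/(2p+2)}$, they have a $t$-net in the supremum norm on $\{|x|\le\log n\}$ with log cardinality at most $C(t^{-1}\log n)^p\le n^{1/2}$. Let $\hat F$ minimize the residual sum of squares over this net, and put $G=\hat F-F$. The differences between the squared loss of a member of the net and that of $F$ are uniformly sub-Gaussian. A union bound gives, with high probability,
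$$\int G^2f\le t^2+C\,{\rm pr}(|X|>\log n)+Cn^{-1/4}\le t.$$

Fix $y\in(0,1)$ and divide each line parallel to the $j$th axis into intervals of length $cy^{1/\alpha}$. If $|\partial_jG|\ge y$ somewhere on an interval, then $|\partial_jG|\ge y/2$ throughout it. The set $\{|G|\le t^{1/3}\}$ then occupies length at most $4t^{1/3}/y$ in that interval. Hence, for an independent $X$,
$${\rm pr}\{|\partial_jG(X)|\ge y\}\le t^{1/3}+{\rm pr}(|X|>\log n)+C(\log n)^pt^{1/3}y^{-1-1/\alpha}.$$
Take $y$ to be a small negative power of $n$. Since $\nabla G$ is bounded, $\int|\nabla G|^2f\le n^{-c}$. Finally, $(I_p-\hat P_0)\nabla\hat F=0$, so Condition A3 gives
$$\|\hat P_0-P\|^2=2\|(I_p-\hat P_0)P\|^2\le2L\int|\nabla G|^2f.\qquad\square$$

We decrease $c_1$, if necessary, so that $c_1<1/(d+2)$. In the next two lemmas we condition on the earlier data and suppose that (A1) holds and $\delta=\|P'-P\|\le n^{-c_1}$.

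Put $f_I(z,v)=f\{\beta'(u_I+hz)+v\}$ and $p_I=\int f_I$, where $z\in[0,1)^d$ and $v$ ranges over the range of $Q'$. Then $f_I\le Le^{-|v|}$, $p_I\le C$, and $I$ has probability $p_I/n$. There are at most $Cn$ cubes, and their contents are independent. For any function $H$ of the covariates in $I$,
$$E(\omega_IH)=\pi_I\int\omega_IH\prod_{j=0}^Nf_I(z_j,v_j)\,dz_j\,dv_j,\qquad \pi_I=\frac{e^{-p_I/(8T)}}{(8T)^{N+1}(N+1)!}.\tag{A2}$$
Thus $c\le\pi_I\le C$. Integrating over points $1,\ldots,N$ and applying the Cauchy–Schwarz inequality to point 0 gives, for each fixed $q$,
$$E\Big\{\omega_I\prod_j(1+|X_j|)^q\Big\}\le Cr^dp_I^{1/2}.\tag{A3}$$
Define
$$b_I=\sum_j\lambda_jF(P'X_j),\qquad B=(nr^d)^{-1}\Big\|\sum_IE(\omega_IZ_Ib_I)\Big\|.$$

**Lemma A2.** *We have $B\le C\tau r$. There is $c_2=c_2(p,d,s)>0$ such that, with high probability,*
$$\|\hat P_t-P\|\le C\{n^{-c_2}\delta+(\sigma+\tau r)(nr^d)^{-1/2}+B\}.\tag{A4}$$

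*Proof.* Subtract from $z\mapsto F\{\beta'(u_I+hz)\}$ its Taylor polynomial of degree $\underline s$ at zero. The remainder $\phi_I$ has Hölder norm of order $s$ at most $C\tau$ on the unit cube, and $b_I=\sum_j\lambda_j\phi_I(z_j)$. When $|V|\ge\kappa$, this is a $C\tau$-Lipschitz function of $z_0$ that vanishes at $z_0=z_1$. Hence $|b_I|\le C\tau r$ when $\omega_I>0$, and $B\le C\tau r$ by (A3).

The range of $P$ equals that of $P'+D_*$ for a unique $D_*\in\mathcal D$, and $\|D_*\|\le C\delta$. Since $\nabla F$ lies in this range, $Q'\nabla F=D_*\nabla F$. Integrating from $P'X_j$ to $X_j$, we obtain
$$Y_I=\langle Z_I,D_*\rangle+b_I+\sigma\sum_j\lambda_j\varepsilon_j+e_I,$$
$$e_I=\sum_j\lambda_jv_j^{\rm T}D_*\int_0^1\{\nabla F(P'X_j+yv_j)-\nabla\hat F(\beta'u_I)\}\,dy.$$

Let $\Gamma_I=|\nabla\hat F(\beta'u_I)-\nabla F(\beta'u_I)|$. The two gradients are $\alpha$-Hölder and depend only on $\hat P_0x$ and $Px$, respectively. If $\beta'^{\rm T}x\in I$, each therefore changes by at most $C(h+n^{-c_1}|x|)^\alpha$ between $x$ and $\beta'u_I$. By (A1),
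$$n^{-1}\sum_Ip_I\Gamma_I^2+\sum_I\int_{\beta'^{\rm T}x\in I}|\nabla\hat F(\beta'u_I)-\nabla F(x)|^2f(x)\,dx\le Cn^{-2\alpha c_1}.\tag{A5}$$
When $\omega_I>0$ we also have $|e_I|\le C\delta\sum_j|X_j|\{\Gamma_I+(h+n^{-c_1}|X_j|)^\alpha\}$. As $\Gamma_I$ is bounded, (A3), (A5) and the Cauchy–Schwarz inequality yield, with $c_2=\alpha c_1/2$,
$$E\sum_I\omega_Ie_I^2\le Cnr^d\delta^2n^{-2c_2}.\tag{A6}$$

We next bound the Gram form from below. Let $D\in\mathcal D$ have norm one. Then $\|DP\|\ge1/2$, so $E|D\nabla F(X)|^2\ge1/(4L)$. Since the gradient is bounded, ${\rm pr}\{|D\nabla F(X)|\ge2c_0\}\ge4c_0$ for a constant $c_0>0$. Choose $R$ so that ${\rm pr}(|X|>R)\le c_0$. By (A5), the cubes with $|Dg_I|\ge c_0$ have total probability at least $2c_0$. For a small constant $c_3$, those with $p_I<c_3$ have total probability at most $c_0$. Hence at least $cn$ cubes satisfy both $|Dg_I|\ge c_0$ and $p_I\ge c_3$.

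For such a cube, divide $[0,1)^d$ into at most $Cr^{-d}$ sets of diameter at most $r$. By the Cauchy–Schwarz inequality, $\{|z_0-z_1|\le r\}$ has measure at least $cr^d$ under $\prod_jf_I(z_j,v_j)$. Remove from it the configurations for which $|V|<2\kappa$, or some $z_j\notin[\kappa,1-\kappa]^d$, or $|\langle Z_I,D\rangle|<\kappa$. Since $f_I\le Le^{-|v|}$, the measure removed is at most $r^d$ times a quantity tending to zero with $\kappa$, uniformly. For the first set this holds because $V$ is a nonzero polynomial. For the last, it holds because $v_0$ is confined to a slab of width at most $2\kappa/c_0$.

For a small fixed $\kappa$, (A2) now gives $E\sum_I\omega_I\langle Z_I,D\rangle^2\ge cnr^d$. Each entry of the Gram matrix has variance at most $Cnr^d$ by (A3). Its least eigenvalue on $\mathcal D$ thus exceeds $cnr^d$ with probability at least $1-C/A$.

On this event, the $e_I$ contribute at most $C\{\sum_I\omega_Ie_I^2/(nr^d)\}^{1/2}$ to $\|\hat D-D_*\|$, and this is controlled by (A6). The entries of $\sum_I\omega_IZ_I(b_I+\sigma\sum_j\lambda_j\varepsilon_j)$ have variance at most $Cnr^d(\tau r+\sigma)^2$, and the mean has norm $nr^dB$. Hence $\|\hat D-D_*\|$ satisfies the bound in (A4). Finally, $(I_p-\hat P_t)P=(I_p-\hat P_t)(D_*-\hat D)P$, so $\|\hat P_t-P\|\le2^{1/2}\|\hat D-D_*\|$. $\square$

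**Lemma A3.** *Under linearity, every Lipschitz function $\phi$ with compact support in $(0,1)^d$ satisfies*
$$\Big|\int\phi(z)vf_I(z,v)\,dz\,dv\Big|\le C\frac\delta h\int|\nabla\phi|.\tag{A7}$$
*Consequently $B\le C\delta h^{s-1}$ when $r=1$.*

*Proof.* Let $\Phi(u)=\phi\{(u-u_I)/h\}$. Linearity gives $E\{\Phi(\beta'^{\rm T}PX)QX\}=0$, whence
$$E\{\Phi(\beta'^{\rm T}X)Q'X\}=E\{\Phi(\beta'^{\rm T}X)(Q'-Q)X\}+E[\{\Phi(\beta'^{\rm T}X)-\Phi(\beta'^{\rm T}PX)\}QX].$$
The first term has norm at most $C\delta h^d\int|\phi|\le C\delta h^d\int|\nabla\phi|$. In the second, write $x=\beta u+v$ with $v=Qx$. The two arguments of $\Phi$ differ by $\beta'^{\rm T}v$, which has length at most $\delta|v|$, and $|\det(\beta'^{\rm T}\beta)|\ge c$. Bound $f$ by $Le^{-|v|}$ and integrate over $u$ first. This gives the bound $C\delta\int|\nabla\Phi|=C\delta h^{d-1}\int|\nabla\phi|$. Division by $h^d$ proves (A7).

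When $r=1$, the function $z_j\mapsto\omega_I\lambda_jb_I$ has compact support in $(0,1)^d$ and gradient bounded by $C\tau$. Apply (A7) to the $j$th term of $Z_I$ in (A2), holding the other points fixed. We obtain $B\le C\delta\tau/h$. $\square$

We now turn to the lower bounds, for which we redefine the local notation. Let $\mathcal B$ consist of the functions $g(z,w)$ that are polynomials in $w$, with real continuous coefficients in $z\in\mathbb R^d$, and satisfy $|g|\le1$ for $|z|\le1/2$ and complex $|w|\le1$. Let $\mathcal F\subset\mathcal B$ consist of those that are nonnegative for $w\in[-1,1]$. Both classes are closed under multiplication.

For a function $G$ of $k$ points $(z_i,w_i)$, let $\|G\|_*$ be the infimum of $\sum_j|t_j|$ over countable representations $G=\sum_jt_j\prod_ig_{ji}(z_i,w_i)$ with real $t_j$ and $g_{ji}\in\mathcal B$. This norm is submultiplicative and dominates the supremum norm. For a finite signed measure $\nu$ on a countable subset of $\mathcal F$, define
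$$M_k[\nu]=\int\prod_{i=1}^kg(z_i,w_i)\,\nu(dg),\qquad M_0[\nu]=\nu(\mathcal F).$$
If $*$ denotes convolution with respect to multiplication in $\mathcal F$, then $M_k[\nu*\nu']=M_k[\nu]M_k[\nu']$. The unit for $*$ is the point mass $\delta_1$ at the constant function 1.

**Lemma A4.** *Let $1\le k\le K$, and let $G$ be a symmetric function of $k$ points with $\|G\|_*<\infty$. There is a signed measure $\nu$, of total variation at most $C_K\|G\|_*$, such that $M_k[\nu]=G$ and $M_j[\nu]=0$ for every other $j\in\{0,\ldots,K\}$.*

*Proof.* By symmetrization and summation, it suffices to treat $G=\sum_\pi\prod_ig_{\pi(i)}(z_i,w_i)$, where $\pi$ ranges over permutations and $g_1,\ldots,g_k\in\mathcal B$, with a measure of total variation at most $C_K$. The function $g_t=t_0+\sum_lt_lg_l$ belongs to $\mathcal F$ for $t_0\in[1/4,1/2]$ and $t_l\in[0,1/(4k)]$. The product $\prod_{i=1}^jg_t(z_i,w_i)$ is a homogeneous polynomial of degree $j$ in $t$. Its coefficient of $t_1\cdots t_k$ is $G$ if $j=k$ and zero otherwise. For all polynomials of degree at most $K$, this coefficient is a fixed linear combination of the values on a product grid with $K+1$ points in each coordinate. That combination defines $\nu$. $\square$

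**Lemma A5.** *Fix $\eta>0$. Let $a\in(0,1]$, $r\in[n^{-1/d},1]$ and $\sigma$ depend on $n$ and satisfy*
$$nr^d\min\{1,(a\tau r/\sigma)^2\}\le1,\tag{A8}$$
*where the minimum is 1 if $\sigma=0$. For large $n$ there are three priors on $\mathcal P_\sigma$, numbered 0, 1 and 2, with the following properties.*

(i) *The projection equals a fixed $P_1$ under priors 0 and 1 and a fixed $P_2$ under prior 2, where $\|P_1-P_2\|\ge a\tau rn^{-(3+s/d)\eta}$.*

(ii) *For every model drawn from prior 0, $QX$ is independent of $\beta^{\rm T}X$.*

(iii) *The total variation distance between the mixture laws of the sample under priors 1 and 2 tends to zero. So does the distance for priors 0 and 1, if $na^4\to0$.*

*Proof.* Fix an integer $K\ge2/\eta$; constants in this proof may depend on $K$. Put
$$h=n^{-(1+\eta)/d},\quad\Lambda=2nh^d,\quad b=\frac{h^s}{(\log n)^2},\quad J=\Big\lceil\log_2\frac{n^\eta}r\Big\rceil,\quad\theta=abrn^{-2\eta}.$$

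*Step 1: the models.* Denote the first $d$ covariates by $u$ and the next by $v$. Any remaining covariates are independent, uniform on $[-\surd3,\surd3]$, and play no role. Let $dv$ denote the uniform probability on that interval.

The cells are the balls of radius $h/2$ centred at the points $u_c\in4h\mathbb Z^d$ with $|u_c|\le\kappa_0$, where $\kappa_0\le1/16$ is a constant. In cell $c$ write $z=(u-u_c)/h$. To this cell attach a function $g_c\in\mathcal F$ and a polynomial $e_c$ on $\mathbb R^d$ of degree at most $K-1$, identified with its coefficient vector. The link is
$$m(u)=m_0(u)+b\sum_c\psi\Big(\frac{|u-u_c|}h\Big)e_c\Big(\frac{u-u_c}h\Big),\qquad m_0(u)=\tfrac12|u|^2\psi(8|u|).$$
The regression function is $m(u)$ under priors 0 and 1. Under prior 2 it is $m(u+\theta v\iota)$, where $\iota=(1,0,\ldots,0)^{\rm T}$. Then $\|P_1-P_2\|=\{2\theta^2/(1+\theta^2)\}^{1/2}\ge\theta$, which gives (i).

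On cell $c$, the covariate density with respect to $du\,dv$ is $g_c(z,av/2)$. The remaining mass lies over $\Omega=\{u:1/2\le|u_j|\le t_0\text{ for all }j\}$, where $t_0$ is chosen so that the uniform law on $\Omega$ has covariance $I_d$. There the density is $|\Omega|^{-1}+q(u,v)$. Here $q$ is the unique polynomial of degree at most two that cancels the contribution of the cells to all moments of orders zero, one and two. Since $\sup|q|\le C\kappa_0^d$, we can choose $\kappa_0$, depending only on $d$, so that $|q|\le(2|\Omega|)^{-1}$.

We obtain a probability density with mean zero and identity covariance. Both regression functions vanish over $\Omega$. If no $g_c$ depends on $w$, then by uniqueness $q$ does not depend on $v$, and $v$ is independent of $u$.

*Step 2: absorbing the tilt into the link.* Fix a cell and $1\le k\le K$ points $(z_i,v_i)$ in it. At these points the tilted regression function equals $m_0(u_i)+b\{e(z_i)+\Delta_i(e)\}$, where
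$$\Delta_i(e)=e(z_i+\theta v_i\iota/h)-e(z_i)+(\theta u_{i1}v_i+\theta^2v_i^2/2)/b.$$
Substitute $v_i=2w_i/a$. Since $b\le h$, the coefficients of the affine map $\Delta_i$ have $\|\cdot\|_*$-norm at most $C\theta/(ab)=Crn^{-2\eta}$.

The nonnegative functions $\psi_l(y)=\psi(2^l|y|)-\psi(2^{l+1}|y|)$, $l\ge0$, sum to one on $0<|y|\le1$. Define polynomials in $z$ by
$$\phi_i(z)=\sum_{(l_j):\,\sum_{j\ne i}l_j\le J}\ \prod_{j\ne i}\psi_{l_j}(z_i-z_j)\Big\{1+\frac{(z-z_i)^{\rm T}(z_i-z_j)}{|z_i-z_j|^2}\Big\},$$
with $\phi_1=1$ if $k=1$. Then $\phi_i(z_j)=0$ for $j\ne i$, and $0\le\phi_i(z_i)\le1$.

Call a configuration exceptional if $\phi_i(z_i)<1$ for some $i$. This requires $|z_i-z_j|\le2^{1-l_j}$ for all $j\ne i$ and some $(l_j)$ with sum exceeding $J$. The exceptional configurations therefore have measure at most
$$C\sum_{l>J}l^K2^{-dl}\le C(\log n)^Kn^{-d\eta}r^d.\tag{A9}$$

If $G$ is smooth and supported in $\{|y|\le2\}$, the Fourier coefficients of $G(2^ly)$ on a torus of side 5 have an absolute sum bounded uniformly in $l\ge0$. The addition formulae for sine and cosine then give $\|G\{2^l(z_i-z_j)\}\|_*\le C$. Apply this to $\psi_0(y)$ and to the components of $\psi_0(y)y/|y|^2$. It follows that every coefficient of $\phi_i$ has norm at most $CJ^K2^J$.

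Now define an affine map on the space of polynomials by
$$Se=e+\sum_i\Delta_i(e)\phi_i=e+Ge+G_0.$$
Let $\xi$ be the vector of entries of the matrix $G$ and the vector $G_0$. These entries are symmetric functions of the $k$ points, with norms at most $\xi_n=C(\log n)^Kn^{-\eta}$. In particular, $S$ is invertible. Moreover,
$$e(z_i)+\Delta_i(e)=(Se)(z_i)+\{1-\phi_i(z_i)\}\Delta_i(e).\tag{A10}$$
Let $\mathcal N$ be the standard normal law on the coefficients, and put
$$W(e)=\det(I+G)\exp[\{e^{\rm T}e-(Se)^{\rm T}(Se)\}/2].$$
If $e$ has law $W\,d\mathcal N$, then $Se$ has law $\mathcal N$. Both $\mathcal N$ and $W\,d\mathcal N$ give $\{|e|>\log n\}$ probability $O(n^{-2})$, uniformly in the points.

Outside the exceptional set, reweighting $e$ by $W$ thus hides the tilt exactly. However, $W$ depends on the sampled points. The next step produces this reweighting from a prior chosen before sampling.

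*Step 3: the priors.* As a function of $\xi$, $W(e)$ is entire and equals 1 at zero. If $|e|\le\log n$, it is bounded by a constant on the complex polydisc of radius $(\log n)^{-2}$. By Cauchy's inequalities,
$$W(e)=1+\sum_{\mathbf j\ne0}t_{\mathbf j}(e)\xi^{\mathbf j},\qquad|t_{\mathbf j}(e)|\le C(\log n)^{2|\mathbf j|},$$
where $\mathbf j$ is a multi-index of total degree $|\mathbf j|$. For each $k$, let $\nu_{k\mathbf j}$ be the measure that Lemma A4 assigns to $\xi^{\mathbf j}$. Its total variation is at most $C\xi_n^{|\mathbf j|}$. Put
$$\nu_e=1(|e|\le\log n)\sum_{k=1}^K\sum_{\mathbf j\ne0}t_{\mathbf j}(e)\nu_{k\mathbf j}.$$

Let $\mu$ be the sum of $\sum_{k,\mathbf j}C(\log n)^{2|\mathbf j|}|\nu_{k\mathbf j}|$ and its image under the reflection $g(z,w)\mapsto g(z,-w)$. Then $|\nu_e|\le\mu$ for every $e$, and the mass $\bar\mu$ of $\mu$ is $O\{\xi_n(\log n)^2\}=o(1)$. Define
$$\Pi=(1-\bar\mu)\sum_{j\ge0}\mu^{*j},\qquad\Pi_e=\Pi*(\delta_1+\nu_e).$$
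Both have mass one, because $M_0[\nu_e]=0$. Both are probability measures, because
$$\Pi_e\ge\Pi-\Pi*\mu=(1-\bar\mu)\delta_1.\tag{A11}$$
By construction,
$$M_k[\Pi_e]=M_k[\Pi]\,W(e)\qquad(1\le k\le K,\ |e|\le\log n).\tag{A12}$$

Let $\Pi^0$ be the image of $\Pi$ under $g(z,w)\mapsto g(z,0)$. For any $k$, the value of $M_k[\Pi]$ at the points $(z_i,\zeta v_i/2)$ is a holomorphic function of $\zeta$ on the unit disc, bounded by one. It is even, since $\Pi$ is invariant under reflection. Schwarz's lemma gives, at $w_i=av_i/2$,
$$|M_k[\Pi]-M_k[\Pi^0]|\le2a^2.\tag{A13}$$
Both moments in (A13) are at least $1-\bar\mu\ge1/2$.

Under priors 0, 1 and 2, the pairs $(e_c,g_c)$ are independent across cells. Their laws are, respectively,
$$\mathcal N(de)\Pi^0(dg),\qquad\mathcal N(de)\Pi(dg),\qquad\mathcal N(de)\Pi_e(dg),$$
each multiplied by $\exp\{\Lambda\int g(z,av/2)\,dz\,dv\}$ and normalized. The normalizing constants lie in $[1,e^\Lambda]$. Property (ii) follows from Step 1.

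Under each prior, with probability tending to one, all $|e_c|\le\log n$ and at least half of the $g_c$ equal 1; for prior 2 the latter uses (A11). On this event $m-m_0$ has Hölder norm $O(1/\log n)$, and the covariate density is bounded with bounded support. The cells with $g_c=1$ have total volume bounded below, and the gradient of the link is $u+o(1)$ on them. A sufficiently thin slab through the origin contains at most half of that volume. Conditions A1–A3 follow, with $L_0$ independent of $K$. Conditioning the priors on this event changes the mixtures by $o(1)$, so we may compare the unconditioned mixtures.

*Step 4: comparing the mixtures.* It suffices to use a Poisson sample of mean size $2n$, which contains $n$ observations with probability tending to one. Write $H^2(\nu,\nu')=\int(\surd d\nu-\surd d\nu')^2$ for finite measures. This quantity is subadditive under mixing and under products of probability measures. Normalizing two measures of mass at least one increases it by a factor of at most four.

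The exponential factor in each prior cancels that in the Poisson likelihood. Before normalization, the density of $k$ points in a cell, given $e$, is therefore $\Lambda^k/k!$ times $M_k[\Pi^0]$, $M_k[\Pi]$ or $M_k[\Pi_e]$.

Compare priors 1 and 2 for $1\le k\le K$, subtracting $m_0(u_i)$ from the responses. Under prior 1, the response means can be represented as $b(Se)(z_i)$ with $e\sim W\,d\mathcal N$. By (A12), apart from mass $O(n^{-2})$, prior 2 gives the points the same density and gives means $b\{e(z_i)+\Delta_i(e)\}$ with the same law of $e$. By (A10), the means agree unless the configuration is exceptional. In that case they differ by at most $b|\Delta_i(e)|\le C\theta$ when $|e|\le\log n$.

The terms with $k=0$ agree, and those with $k>K$ have mass $O(\Lambda^{K+1})$. There are at most $Cn/\Lambda$ cells. By (A9), the sum of the squared Hellinger distances over the cells is at most
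$$Cn[\Lambda^K+n^{-2}+(\log n)^Kn^{-d\eta}r^d\min\{1,(\theta/\sigma)^2\}].$$
This tends to zero by (A8), since $\theta\le a\tau r$ and $\Lambda^K=O(n^{-2})$. Under priors 0 and 1 the responses have the same law given the points, so (A13) bounds the corresponding sum by $Cna^4$.

It remains to treat the observations over $\Omega$, which depend on the parameters only through $q$. Each coefficient of $q$ is a sum of $O(h^{-d})$ independent terms of size $O(h^d)$, linear in the $g_c$. Its variance is thus $O(h^d)$. The prior mean of $g_c$ at a point $x=(z,av/2)$ is
$$\frac{\sum_{k\ge0}(\Lambda^k/k!)\int\bar M_{k+1}(x,\cdot)}{\sum_{k\ge0}(\Lambda^k/k!)\int\bar M_k},$$
where $\bar M_k$ is the appropriate moment averaged over $\mathcal N$. By (A12) and $\int W\,d\mathcal N=1$, these means differ by $O(n^{-2})$ between priors 1 and 2. By (A13), they differ by $O(a^2)$ between priors 0 and 1.

Replace $q$ by its mean $\bar q$ under prior 1. The squared Hellinger distance between Poisson processes is at most that between their intensities, so this changes each mixture by at most $CnE\sup|q-\bar q|^2$ in $H^2$. The change is $o(1)$ under priors 1 and 2, and $o(1)+O(na^4)$ under prior 0. After the replacement, each mixture is a product over the cells and a common factor for $\Omega$. The bounds for the cells now give (iii). $\square$

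*Proof of Theorem 1.* Decrease $c_2$, if necessary, so that $c_2\le(s-1)/d$, and choose $T$ with $c_2T\ge s/d+1$. Take
$$r=\min\big[1,\max\{(A/n)^{1/d},(\sigma n^{-1/2}/\tau)^{2/(d+2)}\}\big].$$
Then $\tau r+\sigma(nr^d)^{-1/2}\le C\rho_n(\tau)$. Write $\delta_t=\|\hat P_t-P\|$. Lemma A2 gives $\delta_t\le C\{n^{-c_2}\delta_{t-1}+\rho_n(\tau)\}$ with high probability. Since $\rho_n(\tau)=o(n^{-c_1})$, the hypothesis $\delta_t\le n^{-c_1}$ is preserved. A union bound over the updates gives $\delta_T\le C\rho_n(\tau)$ with high probability.

For the lower bound, first let $X$ be standard normal and $\sigma>0$. Compare the regression functions $m_0(u)$ and $m_0(u+\theta v\iota)$, where $\theta=c\sigma n^{-1/2}$. Both models belong to $\mathcal L_\sigma$, and the Kullback–Leibler divergence between the samples is at most $Cc^2$. For small $c$ their total variation distance is at most $0.05$. The two-point testing bound gives
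$$\mathcal R_n(\mathcal P_\sigma)\ge\mathcal R_n(\mathcal L_\sigma)\ge c\sigma n^{-1/2}.\tag{A14}$$
This suffices if $\sigma n^{-1/2}\ge\tau$.

For $t>\sigma n^{-1/2}$, the choice $r=\max\{n^{-1/d},(\sigma n^{-1/2}/t)^{2/(d+2)}\}$ satisfies
$$r\le1,\qquad nr^d\min\{1,(tr/\sigma)^2\}\le1,\qquad tr\ge\rho_n(t)/3.\tag{A15}$$
Take $t=\tau$ and apply Lemma A5 with $a=1$. Under one of priors 1 and 2, any estimator has error at least $\|P_1-P_2\|/2$ with probability at least $1/2-o(1)$. Since $\eta$ in Lemma A5 is arbitrary, the result follows. $\square$

*Proof of Theorem 2.* The lower bound is (A14). For the upper bound take $r=1$. Lemmas A2 and A3 give $\delta_t\le C\{n^{-c_2}\delta_{t-1}+(\sigma+\tau)n^{-1/2}\}$. Hence, with high probability,
$$\delta_t\le C(\sigma+\tau)n^{-1/2}\qquad(T\le t\le2T),\tag{A16}$$
as required. $\square$

*Proof of Theorem 3.* For (i), return to the notation of the estimator and take $r=1$. We estimate an upper bound for the bias $B$ of each update. Choose $s'$ with $\max(1,d/4)<s'<s$. Let $\chi_1$ be smooth, compactly supported in $(0,1)^d$, and equal to 1 on the support of $\chi$. For update $t$ and $k\in\mathbb Z^d$, define
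$$\mu_{Ik}=\int\chi_1(z)e^{2\pi{\rm i}k^{\rm T}z}vf_I(z,v)\,dz\,dv,\qquad\Xi_t=n^{-1}\sum_I\sum_k(1+|k|)^{-2s'}|\mu_{Ik}|^2.$$
The function $z_j\mapsto\omega_I\lambda_jb_I$ is supported where $\chi_1=1$ and has Hölder norm of order $s$ at most $C\tau$. Its periodic Sobolev norm of order $s'$ is therefore at most $C\tau$. Expanding it in a Fourier series in (A2) and applying the Cauchy–Schwarz inequality gives $B\le C\tau\Xi_t^{1/2}$.

Since $4s'>d$, the kernel
$$\mathcal K(z,z')=\chi_1(z)\chi_1(z')\sum_k(1+|k|)^{-2s'}\cos\{2\pi k^{\rm T}(z-z')\}$$
is square integrable. Using all ordered pairs of observations from block $t$ that share a cube, put
$$\hat\Xi_t=(8T)^2n^{-1}\sum_I\ \sum_{i\ne j\text{ in }I}\mathcal K(z_i,z_j)v_i^{\rm T}v_j.$$
Conditionally on the earlier data, this is unbiased for $\Xi_t$. The cubes are independent. Each inner sum has bounded second moment, because the Poisson intensity is at most $Le^{-|v|}$. Hence $|\hat\Xi_t-\Xi_t|\le Cn^{-1/2}$ with high probability.

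Throughout $\mathcal P_\sigma$, the bound $B\le C\tau$ preserves $\delta_t\le n^{-c_1}$. Iterating (A4) over the last $T$ updates shows that, with high probability,
$$\|\hat P_{2T}-P\|\le C\Big\{\sigma n^{-1/2}+\tau\Big(n^{-1/2}+\max_{T<t\le2T}|\hat\Xi_t|\Big)^{1/2}\Big\}.$$
Let $S_n$ be the ball about $\hat P_{2T}$ with this radius, taking $C$ large enough for $S_n$ to be honest.

Under linearity, apply (A7) to $\chi_1$ times a trigonometric polynomial. Duality with the Sobolev space of order one gives $\sum_k(1+|k|)^{-2}|\mu_{Ik}|^2\le C(\delta_{t-1}/h)^2$. Thus $\tau\Xi_t^{1/2}\le C\delta_{t-1}$. By (A16), the radius is at most $C(\sigma n^{-1/2}+\tau n^{-1/4})$ with high probability.

For (ii), we use the standard two-hypothesis argument for confidence sets (Low, 1997). Put $t=\tau n^{-1/4}$. If $t\le\sigma n^{-1/2}$, consider the two normal designs used for (A14). Under the first, an honest set contains both projections with probability at least $0.85$, and their distance is at least $c\rho_n(t)$.

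Otherwise choose $r$ as in (A15) and apply Lemma A5 with $a=n^{-1/4-\eta}$. Condition (A8) holds because $a\tau\le t$, and $na^4\to0$. The mixtures under priors 0 and 2 are then at total variation distance $o(1)$. An honest set covers $P_1$ under prior 0 and $P_2$ under prior 2, each with probability at least $0.95$. It therefore covers both under prior 0 with probability at least $0.9-o(1)$, and the same is true for some model drawn from that prior. In this model $QX$ is independent of $\beta^{\rm T}X$, and
$$\|P_1-P_2\|\ge n^{-(4+s/d)\eta}\rho_n(t)/3.$$
Since $\eta$ is arbitrary, the proof is complete. $\square$

## References

Aronow, P. M. & Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Dalalyan, A. S., Juditsky, A. & Spokoiny, V. (2008). A new algorithm for estimating the effective dimension-reduction subspace. *J. Mach. Learn. Res.* **9**, 1647–78.

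Dobriban, E., Mukherjee, R., Robins, J. M. & Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Hristache, M., Juditsky, A., Polzehl, J. & Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* **29**, 1537–66.

Klock, T., Lanteri, A. & Vigogna, S. (2021). Estimating multi-index models with response-conditional least squares. *Electron. J. Statist.* **15**, 589–629.

Li, K. C. (1989). Honest confidence regions for nonparametric regression. *Ann. Statist.* **17**, 1001–8.

Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). *J. Am. Statist. Assoc.* **86**, 316–42.

Li, K. C. (1992). On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *J. Am. Statist. Assoc.* **87**, 1025–39.

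Lin, Q., Li, X., Huang, D. & Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1–20.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* **25**, 2547–54.

Ma, Y., Jiang, F. & Henmi, M. (2020). Understanding and utilizing the linearity condition in dimension reduction. *Statist. Sinica* **30**, 763–81.

Ma, Y. & Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Am. Statist. Assoc.* **107**, 168–79.

Ma, Y. & Zhu, L. (2013). Efficiency loss and the linearity condition in dimension reduction. *Biometrika* **100**, 371–83.

Robins, J., Tchetgen Tchetgen, E., Li, L. & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–21.

Robins, J. & van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Ann. Statist.* **34**, 229–53.
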